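\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Exact Neural Scaling Laws for Non-Linear Two-Layer Networks with Power-Law Data Spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Worschech and Rosenow studied soft committee machines trained by one-pass stochastic gradient descent (SGD) on Gaussian data with eigenvalues proportional to $k^{-(1+\beta)}$. They predicted that the generalization error decays with exponent $r=\beta/(1+\beta)$. For non-linear units, this prediction rests on a symmetric ansatz, a first-order expansion in the learning rate $\eta$, and simulations. We prove it and determine the prefactor, for error-function networks of any width and at fixed $\eta$. Above an explicit rate $\eta_c$, almost no run learns the teacher. Below $\eta_c$, on the runs that do, the rescaled error $(\eta n)^r\epsilon_g(n)$ has an explicit lower limit $C_*$ almost surely. It converges in law to $C_*$ plus a non-degenerate random variable, which we identify. For small $\eta$, learning from random initialization has positive probability at every width. It has probability one for a single hidden unit, and at every width under a restart rule. We also obtain the joint scaling law in training time, input dimension and number of trainable features for these networks.
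\end{abstract}

\section{Introduction}

The test error of large neural networks often falls as a power of the amount of training \cite{hestness,kaplan}. A common explanation is that the data covariance has a power-law spectrum whose directions are learned one after another. For linear models this explanation is a theorem. A network with several trainable non-linear units is harder. Its loss is not convex and its Hessian has no spectral gap. Moreover, a random teacher stays at infinite Euclidean distance from the student, so the usual local convergence theory does not apply.

\textbf{Scope of Study.} We consider the model of Worschech and Rosenow \cite{WR}. Student and teacher are soft committee machines with $M$ error-function units each, the weights are initialized at random, and the first layer is trained by one-pass SGD. We work in the case where the number $L$ of distinct eigenvalues equals the input dimension $N$, as in their simulations of the power law. We analyze the discrete algorithm itself.

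\textbf{Linear vs.\ Non-Linear Units.} For linear units, \cite{WR} derives the time exponent $\beta/(1+\beta)$ and the feature exponent $\beta$, with prefactors, in the limit $\eta\to0$. For non-linear units, it linearizes the order parameter equations to first order in $\eta$, for an orthogonal teacher and a permutation-symmetric student. The result is a sum of exponentials with numerically determined coefficients, and the exponent is read off from simulations. Our \textbf{contributions} are:
\begin{itemize}
\item We prove the non-linear scaling law, with its exact prefactor and limit distribution, for almost every teacher and every width. The result describes the runs that learn the teacher, at every learning rate except one critical value (Theorem~\ref{t:time}).
\item We show that such runs occur from random initialization when $\eta$ is small. For $M=1$, and for every $M$ with restarts, the scaling law holds without any conditioning (Theorem~\ref{t:escape}).
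\item We extend feature scaling from linear to non-linear networks, jointly with training time and input dimension (Theorem~\ref{t:feature}).
\end{itemize}

\section{Related work}

\textbf{Scaling Laws for Linear Models.} Rates for noiseless least-squares SGD under power-law conditions are proved in \cite{berthier,varre}. The expected loss and its asymptotics are studied in \cite{BP,velikanov,desa}, and the dependence on model size in \cite{paquette,lin}. These analyses use a closed recursion for second moments, which a non-linear network does not have.

\textbf{Scaling Laws for Non-Linear Models.} The closest rigorous work is that of Braun et al.\ \cite{braun} on one quadratic unit with power-law inputs. They treat population gradient flow, bound the time the overlaps need to converge, and describe the parameter error. We treat SGD with several interacting units and obtain exact asymptotics of the loss. In \cite{ren,benarous} the inputs are isotropic and the power law comes from the output weights of the teacher. Field-theoretic treatments are given in \cite{BAP,kramp}. SGD for non-linear ill-posed problems is analyzed in \cite{jin}, for solutions that lie in the parameter space. We know of no earlier proof of the non-linear scaling law of \cite{WR}.

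\textbf{Statistical Mechanics Approach.} Order parameter equations for committee machines go back to \cite{biehl,saad} and were extended to correlated inputs in \cite{yoshida}. Rigorous limit theorems of this type \cite{goldt,collins} compare SGD with a deterministic curve on bounded intervals of rescaled time. They do not give the relative error as the loss tends to zero.

\textbf{Tools from Earlier Work.} The formula for $\eta_c$ and the operator $\cT$ of Appendix~\ref{a:lin} are those of D\'efossez and Bach \cite{DB} for finite-dimensional least squares. Convolution equations for SGD noise appear in \cite{velikanov,paquette}. Limit theorems conditioned on convergence are due to Pelletier \cite{pelletier} for decreasing step sizes. We also use backward iteration \cite{DF}, Jennrich's uniqueness argument for tensors \cite{harshman}, and the monotonicity argument for a single neuron, as in \cite{YS}.

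\section{Setup}

\textbf{Dataset.} Let $\lambda_1\ge\lambda_2\ge\dots>0$ satisfy
\begin{equation}
\sum_k\lambda_k=1,\qquad \lambda_k\sim\lambda_+k^{-(1+\beta)},\qquad\text{and put}\quad r=\frac{\beta}{1+\beta},
\end{equation}
where $\beta,\lambda_+>0$. The inputs $\xi_0,\xi_1,\dots$ are independent copies of $\xi=\Sigma^{1/2}z\in\ell^2$. Here $\Sigma=\mathrm{diag}(\lambda_k)$ and $z$ has independent standard normal entries.

\textbf{Student-Teacher Setup.} The student $J$ and the teacher $B$ are matrices with $M$ rows and columns $J(k),B(k)\in\R^M$, $k\ge1$. The pre-activations are $x=J\xi$ and $y=B\xi$. With $g(s)=\mathrm{erf}(s/\sqrt2)$, the loss and the generalization error are
\[
\epsilon=\frac1{2M}\Big(\sum_{i=1}^M\big(g(x_i)-g(y_i)\big)\Big)^2,\qquad \epsilon_g=\E_\xi\,\epsilon .
\]
The entries of $B$ and of the initial student $J_0$ are independent centered normal variables with variances $1$ and $\sigma_J^2>0$. Almost surely,
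\begin{equation}\label{e:lln}
\frac1m\sum_{k\le m}\binom{J_0(k)}{B(k)}\binom{J_0(k)}{B(k)}^{\!\top}\longrightarrow\begin{pmatrix}\sigma_J^2I&0\\0&I\end{pmatrix}.
\end{equation}
We fix any pair $(J_0,B)$ satisfying (\ref{e:lln}). All probabilities refer to the inputs. The teacher overlap matrix $T=B\Sigma B^\top$ is positive definite, and in general it is not diagonal.

\textbf{Dynamical Equations.} With $g'$ applied entrywise, one-pass SGD reads
\begin{equation}\label{e:sgd}
J_{n+1}=J_n-\eta\,h(x_n,y_n)\,\xi_n^\top,\qquad h(x,y)=\frac1M\sum_i\big(g(x_i)-g(y_i)\big)\,g'(x).
\end{equation}
Let $\cH$ be the Hilbert space of $M\times\infty$ matrices with finite Frobenius norm. Since $J_n-J_0\in\cH$, every $J_n$ satisfies (\ref{e:lln}). We write $t=\eta n$, let $\epsilon_g(n)$ be the error of $J_n$, and denote the event that the teacher is learned by
\[
\cS=\{\epsilon_g(n)\to0\}.
\]

\textbf{Finite Networks.} For input dimension $N$ we replace $\lambda_k$ by $\lambda_k^N=\lambda_k\mathbf 1_{k\le N}/\sum_{j\le N}\lambda_j$. For $N_l\le N$ trainable features we update only the first $N_l$ columns. We keep the same $B$, $J_0$ and $z_n$. If $\lambda_k\propto k^{-(1+\beta)}$, this is the model of \cite{WR} with $K=M$, $L=N$ and $\alpha=n/N$, where their factor $N^{-1/2}$ is absorbed into the input. Until Section~\ref{s:feature} we take $N_l=N=\infty$.

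\section{Linearized dynamics}

At $J=B$, the gradient of the network output is $X=a\xi^\top\in\cH$, where $a=g'(y)/\sqrt M$. The hidden units interact through the positive definite matrix
\begin{equation}
G=\E[aa^\top],\qquad G_{ij}=\frac{2}{\pi M}\Big((1+T_{ii})(1+T_{jj})-T_{ij}^2\Big)^{-1/2}.
\end{equation}
The critical learning rate is
\begin{equation}\label{e:etac}
\eta_c=\inf_Q\frac{2\,\E\|QX\|^2}{\E\ip{X}{QX}^2},
\end{equation}
where $Q$ ranges over the non-zero self-adjoint Hilbert--Schmidt operators on $\cH$.

The directions that have not yet been learned will act as label noise on those that have. We therefore introduce, for a positive definite $M\times M$ matrix $\Lambda$, the noisy least-squares recursion
\begin{equation}\label{e:chain}
U_{j+1}=U_j-\eta\big(\ip{X_j}{U_j}+a_j\cdot\zeta_j\big)X_j,\qquad U_0=0 .
\end{equation}
The $\zeta_j\sim\mathcal N(0,\Lambda)$ are independent of each other and of the inputs.

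\begin{proposition}\label{p:chain}
We have $0<\eta_c<\infty$. For $\eta<\eta_c$, the excess risk $\frac12\E_X\ip{X}{U_j}^2$ converges in law to a random variable $W_\Lambda$ with finite mean and support $[0,\infty)$. As $\eta\to0$,
\[
\E W_\Lambda=\tfrac\eta4\,\E\big[(a^\top\Lambda a)\|X\|^2\big]+O(\eta^2).
\]
\end{proposition}

The proof is in Appendix~\ref{a:lin}.

\section{Non-linear activation function}

\subsection{Scaling with time}

Define
\begin{equation}\label{e:const}
\Lambda_*=\frac{(1+\sigma_J^2)\,\Gamma(r)\,\lambda_+^{1-r}}{1+\beta}\,(2G)^{-r},\qquad
C_*=\tfrac12\tr(G\Lambda_*)=\frac{(1+\sigma_J^2)\,\Gamma(r)\,\lambda_+^{1-r}}{2^{1+r}(1+\beta)}\,\tr G^{\frac1{1+\beta}} .
\end{equation}

\begin{theorem}\label{t:time}
Let $M\ge1$ and $\beta>0$.
\begin{enumerate}
\item[(a)] If $\eta>\eta_c$, then $\PP(\cS)=0$.
\item[(b)] If $0<\eta<\eta_c$, then conditionally on any event $E\subset\cS$ of positive probability,
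\[
(\eta n)^{\frac{\beta}{1+\beta}}\,\epsilon_g(n)\ \longrightarrow\ C_*+W_{\Lambda_*}\qquad\text{in law.}
\]
Almost surely on $\cS$, the set of limit points of this sequence is $[C_*,\infty]$.
\end{enumerate}
\end{theorem}

The event $\cS$ involves no rate of convergence. The theorem says that a run which learns at all must follow the predicted power law. The curve $C_*t^{-r}$ is its exact lower envelope. The rescaled error does not concentrate, even for a fixed teacher.

Two special cases agree with \cite{WR}. Setting $G=1$ in (\ref{e:const}) gives their prefactor for linear units. For $T=I$, the eigenvalues of $2G$ are $\frac{2}{\sqrt3\pi M}(2-\sqrt3)$, with multiplicity $M-1$, and $\frac{2}{\sqrt3\pi M}(2+\sqrt3(M-1))$. At $M=2$ these are their two relaxation rates. They also show that $C_*$ grows like $M^r$ when $T=I$.

The proof is in Appendix~\ref{a:time}. Its main difficulty is that the non-linear terms are remembered with a non-summable kernel of order $1/n$, so smallness of the error is not enough to control them. The noise of SGD resolves this. A single example can double any small error, and therefore a converging run must have an error that is summable to some power.

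\subsection{Escape from the plateau}

Next we ask whether $\cS$ occurs. Besides plain SGD we consider \emph{SGD with restarts}, which uses a single data stream and only the observed losses. Its $j$th attempt runs (\ref{e:sgd}) from $J_0$. The attempt is abandoned once the sum of $\exp(-1/\epsilon)$ over its examples exceeds $j$.

\begin{theorem}\label{t:escape}
There is $\eta_0\in(0,\eta_c)$, depending only on the spectrum and the teacher, such that for $0<\eta\le\eta_0$:
\begin{enumerate}
\item[(a)] $\PP(\cS)>0$ for every $M$.
\item[(b)] $\PP(\cS)=1$ if $M=1$.
\item[(c)] If $\epsilon_g\to0$ along the gradient flow from $J_0$, then $\PP(\cS)\to1$ as $\eta\to0$.
\item[(d)] For every $M$, SGD with restarts almost surely makes finitely many attempts and learns the teacher. It satisfies Theorem~\ref{t:time}(b), with $n$ counting all examples used.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{a:escape}. Part (c) is the regime described by equations of first order in $\eta$. The proofs of (a) and (d) give no useful bound on the probability or on the waiting time.

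\subsection{Feature scaling}\label{s:feature}

By time $t$, about $t^{1-r}$ directions have been learned. We let $N_l$ and $N$ grow at least this fast.

\begin{theorem}\label{t:feature}
Let $0<\eta\le\eta_0$. Let $N_l\le N$ depend on $n$ so that $N_l/t^{1-r}\to s_1$ and $N/t^{1-r}\to s_2$, with $0<s_1\le s_2\le\infty$. Put
\begin{equation}\label{e:Lambda}
\Lambda=(1+\sigma_J^2)\,\lambda_+\Big[\int_0^{s_1}s^{-1-\beta}\exp\big(-2\lambda_+s^{-1-\beta}G\big)\,ds+\frac{s_1^{-\beta}-s_2^{-\beta}}{\beta}\,I\Big].
\end{equation}
Conditionally on the event $\cS$ of the infinite network, the error of the finite network satisfies
\[
t^r\,\epsilon_g^{N_l,N}(n)\ \longrightarrow\ \tfrac12\tr(G\Lambda)+W_\Lambda\qquad\text{in law.}
\]
For $M=1$ no conditioning is needed.
\end{theorem}

The proof is in Appendix~\ref{a:feature}. The last term of (\ref{e:Lambda}) contributes
\[
\frac{1+\sigma_J^2}{2}\,\frac{\lambda_+}{\beta}\,\big(N_l^{-\beta}-N^{-\beta}\big)\tr G
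\]
to the deterministic part of the error. This is the linear result of \cite{WR} multiplied by $\tr G$. For $s_1=\infty$, diagonalizing $G$ and substituting for the argument of the exponential gives $\Lambda=\Lambda_*$.

\section{Conclusion}

The exponents $\beta/(1+\beta)$ and $\beta$ carry over from linear units to error-function committee machines of any width. The non-linearity enters the deterministic part of the prefactor only through $G$, and a fixed learning rate adds a random part of the same order.

Several questions remain open. For $M\ge2$ we have not proved that plain SGD learns with probability one, and we do not bound the length of the plateau. We do not decide whether $\PP(\cS)>0$ for $\eta_0<\eta\le\eta_c$. Students wider than the teacher are not covered, nor is the limit $N\to\infty$ at fixed $L$.

\appendix

\section{Dynamical equations}\label{a:dyn}

\textbf{Conventions.} We write $\cF_n=\sigma(z_0,\dots,z_{n-1})$ and $\|\cdot\|_p$ for $L^p$ norms of random vectors. Diagonal operators act on $\cH$ by scaling columns, and $M\times M$ matrices act from the left. These two actions commute. Constants $c,C$ may depend on the spectrum, the teacher and fixed exponents, but not on $n$, $N_l$, $N$ or the parameter $d$ below. Further dependence is shown by a subscript. Constants are uniform in $\eta\le1$ in Appendices~\ref{a:dyn} and~\ref{a:escape}, and may otherwise depend on $\eta$.

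We use two standard facts. Hilbert-valued martingale differences $d_j$ satisfy Burkholder's inequality $\|\sum d_j\|_p^2\le C_p\sum\|d_j\|_p^2$ for $p\ge2$ \cite{pinelis}. A centered Gaussian vector in a separable Hilbert space has full support if no non-zero continuous linear functional of it vanishes almost surely \cite{bogachev}.

\subsection{Whitened weights}

Put $w=\Sigma^{1/2}J$, $b=\Sigma^{1/2}B$ and $e=w-b$. These lie in $\cH$, by (\ref{e:lln}) and dyadic summation. Then $x=wz$ and $y=bz$. Put $D=\Sigma$. In a finite network we define $w,b,e$ with $\lambda_k^N$ and put $D=\mathrm{diag}(\lambda^N_k\mathbf 1_{k\le N_l})$.

Let $\phi$ be a random vector in $\R^M$ and $K$ a Hilbert--Schmidt operator from $\cH$ to a Hilbert space. H\"older's inequality, the equivalence of Gaussian moments and Bessel's inequality give
\begin{equation}\label{e:gauss}
\|K(\phi z^\top)\|_p\le C\|K\|_{\HS}\|\phi\|_{2p},\qquad \|\E[\phi z^\top]\|\le\|\phi\|_2 .
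\end{equation}
The function $h$ is bounded and Lipschitz, and $|h|\le|x-y|$. The remainder $\rho=h-aa^\top(x-y)$ satisfies $|\rho|\le C|x-y|^2$. Equation (\ref{e:sgd}) becomes
\begin{equation}
e_{n+1}=A_ne_n-\eta D(\rho_nz_n^\top),\qquad A_ne=e-\eta\,(a_n\cdot ez_n)\,D(a_nz_n^\top).
\end{equation}
We apply $A_n$ only to vectors independent of $z_n$. On these it is linear and bounded in every $L^p$. With $\Pi_\ell=A_{\ell-1}\cdots A_0$, induction and (\ref{e:gauss}) give
\begin{equation}\label{e:short}
\|\Pi_\ell e_0\|_p+\|e_\ell\|_p\le C_\ell\|e_0\|,\qquad\|e_\ell-\Pi_\ell e_0\|_p\le C_\ell\|e_0\|^2 .
\end{equation}
Define the operator $0\preceq H\preceq I$ by $\ip{e}{He}=\E(a\cdot ez)^2$. The gradient of $\epsilon_g$ with respect to $w$ is $\nabla\epsilon_g=\E[hz^\top]$, and
\begin{equation}\label{e:taylor}
\|\nabla\epsilon_g\|\le\|e\|,\qquad\nabla\epsilon_g=He+R(e),\quad\|R(e)\|\le C\|e\|^2,\qquad\epsilon_g=\tfrac12\ip{e}{He}+O(\|e\|^3).
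\end{equation}

\subsection{Non-degeneracy}

\begin{lemma}\label{l:nondeg}
There is $\kappa>0$ such that $H\succeq2\kappa I$ and $G\succeq2\kappa I$. For $e,v\in\cH$,
\[
\|(H-G)e\|\le C|eb^\top|,\qquad\mathrm{Var}\big[(a\cdot ez)(a\cdot vz)\big]\ge c\|e\|^2\|v\|^2 .
\]
\end{lemma}

\begin{proof}
The vector $y$ has a positive density, and the $g'(y_i)$ are non-constant functions of different variables. Hence $G\succ0$.

Write $e=\Omega b+e_\perp$ with $e_\perp b^\top=0$. Since $e_\perp z$ is centered and independent of $y$,
\[
\ip{e}{He}=\E(a\cdot\Omega y)^2+\ip{e_\perp}{Ge_\perp}.
\]
By polarization $(H-G)e_\perp=0$, which gives the bound on $H-G$.

Suppose that $\sum_jg'(y_j)(\Omega y)_j$ vanishes identically. Fix $y_i$ and send all other coordinates to infinity along a ray. The terms with $j\ne i$ tend to zero, so $(\Omega y)_i\to0$ on every such ray. Thus row $i$ of $\Omega$ is zero. Therefore $\E(a\cdot\Omega y)^2$ is a positive definite form in $\Omega$, and $H$ is bounded below.

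For the variance, rotate about the span of the teacher rows. We may then assume that the rows of $e$ and $v$ lie in a fixed space of dimension $3M$. By compactness it suffices to exclude zero variance for $e,v\neq0$. The two factors are non-zero analytic functions of $z$ that vanish at $0$, so their product is not constant.
\end{proof}

As $N\to\infty$, the quantities $b$, $G$, $H$ of a finite network converge in norm to those of the infinite one. We take $N$ so large that $\lambda_k^N\le2\lambda_k$, that $H,G\succeq\kappa I$, and that the bound on $H-G$ holds uniformly.

\begin{lemma}\label{l:special}
If $\epsilon_g\to0$ along a sequence of students, then $\min_\pi\|w-\pi b\|\to0$, where $\pi$ runs over row permutations. On $\cS$, the iterates $w_n$ converge to one $\pi b$.
\end{lemma}

\begin{proof}
For the rows $w^i$ and $b^i$, put $u_i=w^i/\sqrt{1+\|w^i\|^2}$ and $v_i=b^i/\sqrt{1+\|b^i\|^2}$. We have $\E[g(x_i)g(y_j)]=\frac2\pi\arcsin\ip{u_i}{v_j}$, and likewise for the other pairs \cite{saad}. The Taylor coefficients of $\arcsin$ are non-negative, so
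\[
\epsilon_g\ge\frac1{6\pi M}\Big\|\sum_iu_i^{\otimes3}-\sum_iv_i^{\otimes3}\Big\|^2 .
\]
Pass to a subsequence along which each $u_j$ converges weakly to some $\bar u_j$. Then $\sum\bar u_j^{\otimes3}=\sum v_j^{\otimes3}$. Let $v_i^*$ be the dual basis of the $v_i$ in their span. Contracting twice with $v_i^*$ shows that $v_i\in\mathrm{span}(\bar u_j)$, so the $\bar u_j$ are linearly independent. Contracting once gives $\sum_j\ip{\bar u_j}{v_i^*}\bar u_j^{\otimes2}=v_i^{\otimes2}$. This has rank one, so exactly one term is non-zero, and for it $\bar u_j=v_i$.

After relabeling, $\ip{u_j}{v_i^*}\to\delta_{ij}$. Since $\sum_j\ip{u_j}{v_i^*}^2u_j\to v_i$ in norm, we get $u_i\to v_i$ in norm. As $\|v_i\|<1$, this gives $w^i\to b^i$.

Because $g'>0$, the rows of $w_{n+1}-w_n$ are positive multiples of one vector. So $\|w_{n+1}-w_n\|\le\|\sum_i(w^i_{n+1}-w^i_n)\|$. On $\cS$ the right side tends to zero, since $\sum_iw_n^i\to\sum_ib^i$. Hence the nearest permutation is eventually constant.
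\end{proof}

Permuting the teacher rows changes neither the dynamics nor (\ref{e:lln}), $\eta_c$ or the limit laws. We may therefore relabel the teacher freely.

\subsection{Decomposition of the error}

Put $[n]=1+\eta n$ and $L_n=\log(1+[n])$. Let $\bar A=I-\eta DH$ and $K_j=\eta\bar A^jD$. With $\tilde D=H^{1/2}DH^{1/2}$,
\[
\bar A^j=H^{-1/2}(I-\eta\tilde D)^jH^{1/2},\qquad K_j=H^{-1/2}\,\eta\tilde D(I-\eta\tilde D)^j\,H^{-1/2}.
\]
In this subsection we assume $\eta\|\tilde D\|<2$. This holds for $\eta\le1$, and for $\eta<\eta_c$ in the infinite network by Lemma~\ref{l:response}. Then $|1-\eta s|\le \exp(-c\eta s)$ on the spectrum of $\tilde D$. By the min-max principle, the ordered eigenvalues of $\tilde D$ are comparable to those of $D$. Comparing sums with integrals gives
\begin{equation}\label{e:kernel}
\|\bar A^j\|\le C,\qquad\|K_j\|\le C\eta[j]^{-1},\qquad\|K_j\|_{\HS}^2\le C\eta^2[j]^{-1-r}.
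\end{equation}
For $0<s<1$ and uniformly in $t_0\ge1$, splitting the sum at $j=n/2$ gives
\begin{equation}\label{e:conv}
\sum_{j<n}\eta[n-1-j]^{-\vartheta}(t_0+\eta j)^{-s}\le C(t_0+\eta n)^{-s}\times\begin{cases}1,&\vartheta>1,\\L_n,&\vartheta=1.\end{cases}
\end{equation}

Write $\Delta=J-B$. For $\Theta\ge1$ and an integer $d\ge1$, call $\Delta$ \emph{$(\Theta,d)$-good} if
\[
\|\Sigma^{1/2}\Delta\|^2\le\Theta d^{-\beta}\qquad\text{and}\qquad\sum_{k\le m}|\Delta(k)|^2\le\Theta m\quad\text{for all }m\ge d .
\]
By (\ref{e:lln}), $B$ and each $\Delta_n$ are $(\Theta,1)$-good for some $\Theta$. Adding a sufficiently small element of $\cH$ to a $(\Theta,d)$-good matrix gives a $(4\Theta,d)$-good one. In a finite network, call $n$ \emph{admissible} if $\eta n\lambda_{N_l}\le\Theta$. In the infinite network every $n$ is admissible. Put
\[
\varphi_n=(d^{1+\beta}+\eta n)^{-r/2},\qquad\bar e_n=\exp(-\eta nDG)\,e_0 .
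\]
Expanding the exponential gives $\bar e_{n+1}=\bar A\bar e_n+\eta Df_n$, where $\|f_n-(H-G)\bar e_n\|\le\eta\|D\bar e_n\|$.

\begin{lemma}\label{l:free}
If $\Delta_0$ is $(\Theta,d)$-good and $n$ is admissible, then
\[
\|\bar e_n\|\le C_\Theta\varphi_n,\qquad\|D\bar e_n\|\le C_\Theta[n]^{-1}\varphi_n,\qquad\|(H-G)\bar e_n\|+\|f_n\|\le C_\Theta[n]^{-r/2}\varphi_n .
\]
\end{lemma}

\begin{proof}
We have $|\bar e_n(k)|^2\le C_\Theta\lambda_k\exp(-2\kappa t\lambda_k)|\Delta_0(k)|^2$, using admissibility for $k>N_l$. We claim that
\[
\sum_k\lambda_k\exp(-\kappa t\lambda_k)\,|\Delta_0(k)|^2\le C\Theta\varphi_n^2 .
\]
For $t\le d^{1+\beta}$ this follows from the first condition in the definition of good. Otherwise split at $m=\lceil t^{1-r}\rceil\ge d$. The terms $k\le m$ give at most $\Theta m/(\kappa t)$. The others give at most $C\Theta m^{-\beta}$, by dyadic summation. This proves the claim and the first bound.

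The second bound follows from $\lambda^2\exp(-\kappa t\lambda)\le C[n]^{-2}$ for $\lambda\le1$. For the third, use Lemma~\ref{l:nondeg} and bound $|\bar e_nb^\top|$ by Cauchy--Schwarz. Then apply the claim to $\Delta_0$, and to $B$ with $d=1$.
\end{proof}

Given a stopping time $\tau$, put $\chi_j=\mathbf 1_{j<\tau}$ and switch off the non-linearity at $\tau$:
\[
\tilde e_{j+1}=A_j\tilde e_j-\eta\chi_jD(\rho_jz_j^\top),\qquad\tilde e_0=e_0 .
\]
Thus $\tilde e_j=e_j$ for $j\le\tau$. Define the conditionally centered terms
\[
\Xi_j(e)=(a_j\cdot ez_j)\,a_jz_j^\top-He,\qquad\nu_j=\Xi_j(\tilde e_j)+\chi_j\big(\rho_jz_j^\top-R(e_j)\big).
\]
Then $A_je=\bar Ae-\eta D\Xi_j(e)$. Variation of constants gives
\begin{equation}\label{e:decomp}
\tilde e_n=\bar e_n+q_n+\mu_n,\qquad q_n=-\sum_{j<n}K_{n-1-j}\big(f_j+\chi_jR(e_j)\big),\qquad\mu_n=-\sum_{j<n}K_{n-1-j}\nu_j .
\end{equation}
Each $\nu_j$ is the centered version of some $\phi z_j^\top$ with $|\phi|\le|\tilde e_jz_j|$. Applying (\ref{e:gauss}) conditionally on $\cF_j$,
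\begin{equation}\label{e:noise}
\|K\nu_j\|_p\le C\|K\|_{\HS}\|\tilde e_j\|_p .
\end{equation}
Under the hypotheses of Lemma~\ref{l:free}, Cauchy--Schwarz and (\ref{e:conv}) bound the contribution of the $f_j$. Pathwise,
\begin{equation}\label{e:q}
\|q_n\|\le C_\Theta L_n[n]^{-r/2}\varphi_n+C\sum_{j<n}\eta[n-1-j]^{-1}\chi_j\|e_j\|^2 .
\end{equation}
The first term on the right is at most $C_\Theta\varphi_n$.

\section{Linearized dynamics}\label{a:lin}

If $v$ is independent of $z_j$ and has second moment operator $Q=\E[v\otimes v]$, let $\cM Q$ be the second moment operator of $A_jv$. The map $\cM$ is linear and preserves order. Define the response to noise by
\[
\gamma_j=\tr\cM^j(D^2).
\]

\begin{lemma}\label{l:response}
In the infinite network, $0<\eta_c\le2/\|\tilde D\|$. If $\eta<\eta_c$, then $\gamma_j\le\bar\gamma_j$ for a non-increasing summable sequence $\bar\gamma$. If $\eta>\eta_c$, then $\gamma_{2j}\to\infty$.
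\end{lemma}

\begin{proof}
Inner products and norms of operators $Q$ are Hilbert--Schmidt ones here. We have $\E[X\otimes X]=\Sigma^{1/2}H\Sigma^{1/2}$, and $\Sigma$ has trace $M$ on $\cH$. Hence
\[
\E\|QX\|^2\ge\kappa\|Q\Sigma^{1/2}\|^2\ge\frac\kappa M\ip{\Sigma}{Q}^2 .
\]
By (\ref{e:gauss}), $\E\ip{X}{QX}^2\le C\|Q\Sigma^{1/2}\|^2$. So $\eta_c>0$. For the upper bound, let $Q$ project on a top eigenvector of $\E[X\otimes X]$ and use Jensen's inequality.

Let $\cT Q=\E[(I-\eta X\otimes X)Q(I-\eta X\otimes X)]$. This is a bounded self-adjoint map on the self-adjoint Hilbert--Schmidt operators, and it preserves positivity. Since $A_j\Sigma^{1/2}=\Sigma^{1/2}(I-\eta X_j\otimes X_j)$, we have $\gamma_j=\ip{\Sigma}{\cT^j\Sigma}$. Also
\[
\ip{Q}{\cT Q}=\|Q\|^2-2\eta\,\E\|QX\|^2+\eta^2\,\E\ip{X}{QX}^2,\qquad|\ip{Q}{\cT Q}|\le\ip{|Q|}{\cT|Q|}.
\]
The inequality follows by splitting $Q$ into its positive and negative parts.

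Let $\eta<\eta_c$. Then $\ip{Q}{(I-\cT)Q}\ge c\ip{\Sigma}{Q}^2$, and so $\cT$ has norm at most one. For $0<s<1$ and $Q=(I-s\cT)^{-1}\Sigma$,
\[
\ip{\Sigma}{Q}=\ip{Q}{(I-s\cT)Q}\ge sc\ip{\Sigma}{Q}^2 .
\]
Thus $\sum_js^j\gamma_j\le1/(sc)$. As $\gamma_j\ge0$, we get $\sum\gamma_j<\infty$. By the spectral theorem, the $\gamma_j$ are the moments of a positive measure on $[-1,1]$. So we may take $\bar\gamma_j=\gamma_{2\lfloor j/2\rfloor}$.

Let $\eta>\eta_c$. Then some $Q$ has $\ip{Q}{\cT Q}>\|Q\|^2$. Replace it by $|Q|$, compress it to finitely many columns, and rescale. We may then assume $0\preceq Q\preceq\Sigma$. Positivity and Jensen's inequality give $\gamma_{2j}\ge\ip{Q}{\cT^{2j}Q}\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:chain}]
The sequence $Z_j=\Sigma^{1/2}U_j$ satisfies
\[
Z_{j+1}=A_jZ_j-\eta(a_j\cdot\zeta_j)\Sigma(a_jz_j^\top),
\]
and the excess risk is $\frac12\ip{Z_j}{HZ_j}$. Run this recursion from time $-\ell$ to time $0$. The result is the sum of the first $\ell$ terms of a fixed series. Each term is linear in its own $\zeta$, so the terms are orthogonal. The injected vector has second moment at most $C\Sigma^2$, so the $j$th term has mean square at most $C\gamma_j$. The series therefore converges in $L^2$. Hence $Z_\ell$ converges in law to some $Z\in L^2$, whose law is invariant. Put $W_\Lambda=\frac12\ip{Z}{HZ}$.

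The increment $Z_{j+1}-Z_j$ is a scalar multiple of $a_j(\Sigma z_j)^\top$. Given the past and $z_j$, the scalar is a non-degenerate Gaussian. The pair $(y,\Sigma z)$ has full support in $\R^M\times\ell^2$, because by (\ref{e:lln}) no non-trivial combination of the rows of $B$ lies in $\ell^2$. The values of $a$ span $\R^M$, since $G\succ0$. So from any state, $M$ steps reach any non-empty open subset of $\cH$ with positive probability. By invariance $Z$ has full support, and $W_\Lambda$ has support $[0,\infty)$.

Finally,
\[
Z_\ell=-\sum_{j<\ell}K_{\ell-1-j}\big(\Xi_j(Z_j)+(a_j\cdot\zeta_j)a_jz_j^\top\big),
\]
and all $2\ell$ terms are orthogonal, also in the inner product defined by $H$. As $\eta\to0$, (\ref{e:kernel}) gives $\sum\|K_j\|^2_{\HS}=O(\eta)$. So $\sup_\ell\E\|Z_\ell\|^2=O(\eta)$, and the terms $\Xi_j$ contribute $O(\eta^2)$ to $\E W_\Lambda$. The remaining terms give the stated expansion, because
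\[
\tfrac\eta2\Sigma\ \preceq\ \sum_jK_jHK_j=H^{-1/2}\eta\tilde D(2-\eta\tilde D)^{-1}H^{-1/2}\ \preceq\ \tfrac{\eta}{2-\eta}\Sigma .\qedhere
\]
\end{proof}

\section{Scaling with time}\label{a:time}

\subsection{Convergence forces summability}

\begin{lemma}\label{l:sum}
Consider the infinite network. For every $\eta>0$ there is $p>2$ such that $\sum_n\|e_n\|^p<\infty$ almost surely on $\{e_n\to0\}$. If $\eta>\eta_c$, then $\PP(e_n\to0)=0$.
\end{lemma}

\begin{proof}
\emph{Step 1: amplification implies summability.} Suppose that for some $p\ge2$ and $\ell\geq 1$,
\begin{equation}\label{e:amp}
\E\|\Pi_\ell e\|^p\ge3\|e\|^p\qquad\text{for all }e\in\cH .
\end{equation}
Let $\Phi(e)=\min(\|e\|^p,1)\ge\|e\|^p-\|e\|^{2p}$. By (\ref{e:short}), there is $\delta_1\in(0,1)$ such that $\E\Phi(e_\ell)\ge2\Phi(e_0)$ whenever $\|e_0\|\le\delta_1$. Let $\tau$ be the first multiple of $\ell$ at which $\|e_n\|>\delta_1$. Telescoping, and using $\Phi\le1$, gives $\E\sum_{j:\,j\ell<\tau}\|e_{j\ell}\|^p\le1$. By (\ref{e:short}) again,
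\begin{equation}\label{e:sum}
\E\sum_{n<\tau}\|e_n\|^p\le C .
\end{equation}
The same holds for the process started at any time $n_0$. On $\{e_n\to0\}$, one of these processes has $\tau=\infty$.

\emph{Step 2: (\ref{e:amp}) holds for $\ell=1$ and large $p$.} Let $\|e\|=1$ and $Y=|a|\,|a\cdot ez|$, so that $\|\Pi_1e\|\ge\eta Y\|\Sigma z\|-1$. We have $\kappa\le\E[Y|ez|]\le\|Y\|_2$ and $\E Y^4\le3$. The Paley--Zygmund inequality gives $\PP(Y\ge c)\ge c$.

Choose a unit vector $v\in\ell^2$ that is supported on the first $2M+1$ coordinates and orthogonal to the rows of $e$ and $b$. Write $z=z'+sv$, with $s$ standard normal and independent of $z'$. Then $Y$ depends only on $z'$, and
\[
\max_\pm\|\Sigma(z'\pm sv)\|\ge|s|\lambda_{2M+1}.
\]
So $\PP(\|\Pi_1e\|\ge2)\ge c$, uniformly in $e$. Choose $p>2$ with $c2^p\ge3$. This proves the first claim.

\emph{Step 3: the case $\eta>\eta_c$.} By the variance bound in Lemma~\ref{l:nondeg}, $\cM(e\otimes e)\succeq c\|e\|^2\Sigma^2$. Hence $\E\|\Pi_{\ell+1}e\|^2\ge c\gamma_\ell\|e\|^2$. By Lemma~\ref{l:response}, (\ref{e:amp}) and (\ref{e:sum}) hold with $p=2$.

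Let $P$ project on the columns $k>n^{1-r}$. Then $\|P\Sigma\|\le C/n$ and $\|P\Sigma\|_{\HS}^2\le C/n$. Separating drift and martingale increments,
\[
\E\|P(e_{n\wedge\tau}-e_0)\|^2\le C\big(n\|P\Sigma\|^2+\|P\Sigma\|^2_{\HS}\big)\,\E\sum_{j<\tau}\|e_j\|^2\le\frac Cn .
\]
By (\ref{e:lln}), $\|Pe_0\|^2\ge cn^{-r}$ for large $n$. Therefore
\[
\E\big[\|e_n\|^2\mathbf 1_{\tau=\infty}\big]\ge cn^{-r}\,\PP(\tau=\infty)-C/n .
\]
The left side is summable and $r<1$, so $\PP(\tau=\infty)=0$. This applies from every starting time, which proves the second claim.
\end{proof}

Lemmas~\ref{l:special} and~\ref{l:sum} prove Theorem~\ref{t:time}(a).

\subsection{Mean-square bound}\label{a:ms}

Lemmas~\ref{l:ms} and~\ref{l:law} cover two cases at once.
\begin{itemize}
\item The network is infinite, $\eta<\eta_c$ and $\Lambda=\Lambda_*$.
\item The network depends on the terminal time $n$ as in Theorem~\ref{t:feature}, and $\eta<\min(1,\eta_c)$. We assume that the $\gamma_j$ have a common non-increasing summable bound $\bar\gamma_j$. We allow the initial student to differ from a fixed one satisfying (\ref{e:lln}) by a deterministic $o(1)$ in $\cH$.
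\end{itemize}
In both cases there is $\Theta$ such that $\Delta_0$ is $(\Theta,1)$-good and all times up to $n$ are admissible. We take $d=1$, so that $\varphi_j=[j]^{-r/2}$. Note that $\bar\gamma_j=o(1/j)$. We fix $p>2$ and a stopping time $\tau$ with
\begin{equation}\label{e:tau}
\sum_{j<\tau}\|e_j\|^p\le\delta^p .
\end{equation}

\begin{lemma}\label{l:ms}
There is $\delta>0$, independent of $\Theta$, such that (\ref{e:tau}) implies, for $j\le n$ and $\ell\le n$,
\[
\|\tilde e_j\|_2\le C_\Theta\varphi_j,\qquad\E\|q_j\|\le C_\Theta L_j\varphi_j^2,\qquad\E\|A_{n-1}\cdots A_{n-\ell}\,\mu_{n-\ell}\|^2\le C_\Theta\sum_{i<n-\ell}\bar\gamma_{n-1-i}\varphi_i^2 .
\]
\end{lemma}

\begin{proof}
Put $\mathsf x=\max_{j\le n}\|\tilde e_j\|_2/\varphi_j$ and $\mathsf m=\max_{j\le n}\|\mu_j\|_2/\varphi_j$. Both are finite. Since $\frac{p-1}{p-2}>1$, H\"older's inequality and (\ref{e:tau}) give
\[
\sum_{i<j}(j-i)^{-1+1/p}\chi_i\|e_i\|^2\le C\delta^2 .
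\]
By Cauchy--Schwarz,
\[
\Big(\sum_{i<j}\frac{\chi_i\|e_i\|^2}{j-i}\Big)^2\le C\delta^2\sum_{i<j}(j-i)^{-1-1/p}\|\tilde e_i\|^2 .
\]
The kernel on the right is summable. Lemma~\ref{l:free}, (\ref{e:q}) and (\ref{e:conv}) now give
\[
\|\bar e_j+q_j\|_2+\big\|\chi_j\|e_j\|^2\big\|_2\le\mathsf g\,\varphi_j,\qquad\text{where }\ \mathsf g=C_\Theta+C\delta\mathsf x .
\]

Write $\mu_{j+1}=A_j\mu_j-\eta D\nu_j'$ with $\nu_j'=\Xi_j(\bar e_j+q_j)+\chi_j(\rho_jz_j^\top-R(e_j))$. For $v\in\cH$, (\ref{e:gauss}) gives
\[
\|\ip{v}{\nu_j'}\|_2\le C\mathsf g\varphi_j\|v\|,\qquad\|\ip{v}{\Xi_j(\mu_j)}\|_2\le C\mathsf m\varphi_j\|v\| .
\]
The term $\nu_j'$ is conditionally centered, so it is uncorrelated with $\bar A\mu_j$. Hence $Q_j=\E[\mu_j\otimes\mu_j]$ satisfies
\begin{equation}\label{e:Q}
Q_{j+1}\preceq\cM Q_j+C(\mathsf g^2+\mathsf g\mathsf m)\varphi_j^2D^2 .
\end{equation}
Iterate and take traces. Splitting at $i=j/2$ shows that $\sum_{i<j}\bar\gamma_{j-1-i}\varphi_i^2\le C\varphi_j^2$. We obtain $\mathsf m^2\le C(\mathsf g^2+\mathsf g\mathsf m)$, and so $\mathsf m\le C\mathsf g$. Therefore
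\[
\mathsf x\le\mathsf g+\mathsf m\le C_\Theta+C\delta\mathsf x .
\]
Choosing $C\delta\le\frac12$ proves the first bound. The second follows from (\ref{e:q}) and (\ref{e:conv}). For the third, iterate (\ref{e:Q}) up to time $n-\ell$, apply $\cM^\ell$, and take the trace.
\end{proof}

\subsection{Limit law and lower envelope}

We keep the assumptions of Lemma~\ref{l:ms}. Constants in this subsection may depend on $\Theta$.

\begin{lemma}\label{l:law}
Conditionally on any fixed event of positive probability, $\frac12t^r\ip{\tilde e_n}{H\tilde e_n}$ converges in law to $\frac12\tr(G\Lambda)+W_\Lambda$.
\end{lemma}

\begin{proof}
\emph{Step 1: the deterministic part.} Let $\hat e=t^{r/2}\bar e_n$. With $\lambda_k^\infty=\lambda_k$,
\[
\hat e\hat e^\top=t^{r-1}\sum_kt\lambda_k^N\,\exp(-tD_{kk}G)\,\Delta_0(k)\Delta_0(k)^\top\exp(-tD_{kk}G).
\]
Place the mass $t^{r-1}\Delta_0(k)\Delta_0(k)^\top$ at the point $s=k/t^{1-r}$. By (\ref{e:lln}), the mass of $[0,s]$ tends to $(1+\sigma_J^2)sI$. Its trace is at most $\Theta s$. We have $t\lambda_k\to\lambda_+s^{-1-\beta}$ locally uniformly in $s>0$. The weight $t\lambda_k^N\|\exp(-tD_{kk}G)\|^2$ is at most $C\min(1,s^{-1-\beta})$, so very small and very large $s$ contribute uniformly little. Hence $\hat e\hat e^\top\to\Lambda$.

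By Lemma~\ref{l:free}, $\hat e$ is bounded, $D\hat e\to0$ and $(H-G)\hat e\to0$. So $\hat e\to0$ weakly and $\ip{\hat e}{H\hat e}\to\tr(G\Lambda)$.

\emph{Step 2: the last $\ell$ steps.} Fix $\ell$, and put $F_j=t^{r/2}\tilde e_j-\hat e$ for $n-\ell\le j\le n$. By Lemmas~\ref{l:free} and~\ref{l:ms}, with errors measured in $L^1$,
\[
F_{n-\ell}=t^{r/2}\mu_{n-\ell}+o(1),\qquad F_{j+1}=A_jF_j-\eta(a_j\cdot\hat ez_j)D(a_jz_j^\top)+o(1).
\]
Let $Y_{n,\ell}$ be the result of this recursion without errors, started from zero at time $n-\ell$. The third bound of Lemma~\ref{l:ms} and $\bar\gamma_j=o(1/j)$ give
\begin{equation}\label{e:window}
\limsup_{n\to\infty}\E\|F_n-Y_{n,\ell}\|\le C\Big(\sum_{j\ge\ell}\bar\gamma_j\Big)^{1/2}.
\end{equation}

We have $Y_{n,\ell}=D^{1/2}U$, where $U$ results from $\ell$ steps of (\ref{e:chain}) with $(\xi_j,y_j,\zeta_j)$ replaced by $(D^{1/2}z_j,y_j,\hat ez_j)$. So $U$ is a fixed continuous function of these independent Gaussian triples. Their first two components converge in $L^2$ to those of the infinite network. By Step~1, the covariance of the third component tends to $\Lambda$, and its covariances with the others tend to zero. So each triple converges in law to $(\xi,y,\zeta)$, and $Y_{n,\ell}\to Z_\ell$ in law.

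The variable $Y_{n,\ell}$ is independent of $\cF_{n-\ell}$, and every event can be approximated by one that depends on finitely many inputs. The convergence therefore also holds conditionally on any fixed event. Letting $\ell\to\infty$ in (\ref{e:window}) gives $F_n\to Z$ in law, under the same conditioning.

\emph{Step 3: the cross term.} The $F_n$ are tight in $\cH$ and $H\hat e\to0$ weakly. Hence $\ip{F_n}{H\hat e}\to0$ in probability. Expanding $\ip{\hat e+F_n}{H(\hat e+F_n)}$ completes the proof.
\end{proof}

\begin{lemma}\label{l:lower}
In the infinite network, $\liminf_n t^r\ip{\tilde e_n}{H\tilde e_n}\ge2C_*$ almost surely.
\end{lemma}

\begin{proof}
Fix an integer $m>2/r$. Put $n_i=i^m$ and $v_i=G\bar e_{n_i}$. By Lemma~\ref{l:free}, $\|v_i\|\le Cn_i^{-r/2}$ and $\|\Sigma v_i\|\le Cn_i^{-1-r/2}$. Each $K_j$ is self-adjoint and $\|K_jv_i\|\le C\|\Sigma v_i\|$. Lemma~\ref{l:ms}, (\ref{e:noise}) and (\ref{e:gauss}) give
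\begin{gather*}
n_i^r\,\E|\ip{v_i}{q_{n_i}}|\le Cn_i^{-r/2}L_{n_i},\qquad n_i^r\,\|\ip{v_i}{\mu_{n_i}}\|_2\le Cn_i^{-1/2},\\
n_i^r\,\Big\|\sum_{n_i\le j<n_{i+1}}|\ip{v_i}{\tilde e_{j+1}-\tilde e_j}|\Big\|_2\le C\,\frac{n_{i+1}-n_i}{n_i}\le\frac Ci .
\end{gather*}
The first bound is summable in $i$ and the other two are square summable. So the three rescaled variables tend to zero almost surely.

Let $i$ be determined by $n_i\le n<n_{i+1}$. By (\ref{e:decomp}) and Step~1 above, $t^r\ip{v_i}{\tilde e_n}\to2C_*$ almost surely. Since $v_i=H\bar e_{n_i}+O(n_i^{-r})$, we also have $t^r\ip{v_i}{H^{-1}v_i}\to2C_*$. The claim follows from
\[
\ip{v_i}{\tilde e_n}^2\le\ip{v_i}{H^{-1}v_i}\ip{\tilde e_n}{H\tilde e_n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:time}(b)]
Take $p$ from Lemma~\ref{l:sum} and $\delta$ from Lemma~\ref{l:ms}. By Lemmas~\ref{l:special} and~\ref{l:sum}, $\cS$ is, up to a null set, the countable union of the events
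\begin{equation}\label{e:pieces}
\cS_{\pi,n_0}=\Big\{\sum_{j\ge n_0}\|w_j-\pi b\|^p\le\delta^p\Big\}.
\end{equation}
Condition on $\cF_{n_0}$, relabel the teacher and shift time by $n_0$. Let $\tau$ be the first $n$ with $\sum_{j\le n}\|e_j\|^p>\delta^p$. Then (\ref{e:tau}) holds, and $\cS_{\pi,n_0}=\{\tau=\infty\}$. On this event $\tilde e_n=e_n$, and by (\ref{e:taylor}),
\[
\epsilon_g(n)=\tfrac12\ip{e_n}{He_n}\,(1+o(1)).
\]
Split $E$ into disjoint subsets of the events (\ref{e:pieces}). Lemma~\ref{l:law} and dominated convergence give the limit law. Lemma~\ref{l:lower} excludes limit points below $C_*$.

Finally, let $O\subset(C_*,\infty)$ be a non-empty open interval, and let
\[
E=\cS\cap\{t^r\epsilon_g(n)\notin O\text{ for all }n\ge n_1\}.
\]
The limit law gives $O$ positive mass, so $\PP(E)>0$ would contradict the convergence conditionally on $E$. Taking all rational intervals and all $n_1$ shows that every point of $[C_*,\infty]$ is a limit point.
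\end{proof}

\section{Escape from the plateau}\label{a:escape}

The constant $\eta_0<\min(1,\eta_c)$ is decreased finitely often in this appendix and the next.

\subsection{Trapping near the teacher}

\begin{lemma}\label{l:trap}
There is $\eta_0>0$ such that for every $\Theta$ there is $d_\Theta$ with the following property. Let $\eta\le\eta_0$ and $d\ge d_\Theta$, and let $\Delta_0$ be $(\Theta,d)$-good. Put $\tau=\inf\{j:\|e_j\|^2>\varphi_j\}$. Then $\PP(\tau\le n)\le C_\Theta/d$ for all admissible $n$. In the infinite network, $\PP(\cS)\ge1-C_\Theta/d$.
\end{lemma}

\begin{proof}
Let $p=8/r$ and $\mathsf x=\max_{j\le n}\|\tilde e_j\|_p/\varphi_j<\infty$. Burkholder's inequality, (\ref{e:noise}), (\ref{e:kernel}) and (\ref{e:conv}) give
\[
\|\mu_j\|_p\le C\sqrt\eta\,\mathsf x\,\varphi_j .
\]
Insert $\chi_i\|e_i\|^2\le\varphi_i^{1/2}\|\tilde e_i\|$ into (\ref{e:q}) and use (\ref{e:conv}) with $s=3r/4$. Then (\ref{e:decomp}) gives
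\[
\mathsf x\le C_\Theta+C\Big(\sqrt\eta+\sup_jL_j\varphi_j^{1/2}\Big)\mathsf x .
\]
The supremum tends to zero as $d\to\infty$, uniformly in $\eta$. So $\mathsf x\le C_\Theta$ for small $\eta_0$ and large $d$.

Now insert $\chi_i\|e_i\|^2\le\varphi_i$ into (\ref{e:q}). For $d\ge d_\Theta$ this gives the pathwise bound
\[
\|\bar e_j+q_j\|\le C_\Theta L_j\varphi_j\le\tfrac12\varphi_j^{1/2}.
\]
By Markov's inequality,
\[
\PP(\tau=j)\le\PP\big(\|\mu_j\|>\tfrac12\varphi_j^{1/2}\big)\le C_\Theta(\eta\varphi_j)^{p/2}\le C_\Theta\,\eta\,(d^{1+\beta}+\eta j)^{-2}.
\]
Summing over $j$ proves the lemma.
\end{proof}

\subsection{Reaching a good state}

Let $\Delta^{d}$ be $\Delta_0$ with its first $d$ columns set to zero. We use the distance $V=\|\Delta-\Delta^d\|^2$, which is finite. By (\ref{e:lln}), there is $C_0$, depending on $\Delta_0$ but not on $d$, such that $\Delta^d$ is $(C_0,d)$-good and $V_0\le C_0d$. Hence for each $\Theta'$ there is $\Theta$, independent of $d$, with
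\begin{equation}\label{e:good}
V\le\Theta'd\ \text{ and }\ \|e\|^2\le\Theta'd^{-\beta}\quad\Longrightarrow\quad\Delta\text{ is }(\Theta,d)\text{-good}.
\end{equation}
Expanding (\ref{e:sgd}),
\begin{equation}\label{e:drift}
\E[V_{n+1}-V_n\mid\cF_n]=-2\eta\ip{\nabla\epsilon_g}{e_n-\Sigma^{1/2}\Delta^d}+\eta^2\,\E\big[|h_n|^2\|\xi_n\|^2\mid\cF_n\big].
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:escape}]
(a) By (\ref{e:lln}), no non-trivial combination of the rows of $J_n$ and $B$ lies in $\ell^2$. So given $\cF_n$, the Gaussian vector $(x_n,y_n,\xi_n)$ has full support in $\R^{2M}\times\ell^2$. The values of $h$ span $\R^M$. Hence $J_M-J_0$ has full support in $\cH$. With positive probability, $\Delta_M$ is then so close to $\Delta^d$ that it is $(4C_0,d)$-good. Apply Lemma~\ref{l:trap} with $d$ large.

(b) Put $\omega=(1+\|w\|^2)^{-1/2}$ and $s=\min(\|e\|,1)$. We claim that
\begin{equation}\label{e:one}
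\ip{\nabla\epsilon_g}{e}\ge c\,\omega s^2,\qquad\|\nabla\epsilon_g\|\le C\omega s,\qquad\E\big[h^2\|\xi\|^2\big]\le C\omega s^2 .
\end{equation}
On a small ball around $e=0$, this follows from (\ref{e:taylor}), Lemma~\ref{l:nondeg} and $|h|\le|ez|$.

Outside this ball, write $\E[g'(x)\,\cdot\,]=\sqrt{2/\pi}\,\omega\,\tilde\E[\,\cdot\,]$. Under $\tilde\E$, the vector $z$ is centered Gaussian with covariance $I-\omega^2w^\top w$, which lies between $\omega^2I$ and $I$. The two upper bounds follow from $|h|\le2g'(x)$. For the lower bound, note that under $\tilde\E$,
\[
\mathrm{Var}\,x\le1,\qquad\mathrm{Var}\,y\le\|b\|^2,\qquad\mathrm{Var}(x-y)\ge\omega^2\|e\|^2\ge c .
\]
On this compact set of covariance matrices, $\tilde\E[(g(x)-g(y))(x-y)]$ is continuous and positive. This proves (\ref{e:one}).

Let $\theta$ be the first time at which $\|e_n\|^2\le C_1d^{-\beta}$. Choose $\eta_0$ small in terms of the constants in (\ref{e:one}), then $C_1$ large in terms of $C_0$, and then $d$ large. For $n<\theta$, the drift (\ref{e:drift}) is at most $-c\eta\,\omega_nd^{-\beta}$. So $V_{n\wedge\theta}$ is a non-negative supermartingale. Almost surely it is bounded and $\sum_{n<\theta}\omega_n<\infty$. Boundedness of $V$ keeps $\omega_n$ away from zero, so $\theta<\infty$.

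By Fatou's lemma, $\E V_\theta\le C_0d$. For $\Theta'\ge C_1$, Markov's inequality, (\ref{e:good}) and Lemma~\ref{l:trap} give
\[
\PP(\cS^c)\le C_0/\Theta'+C_\Theta/d .
\]
Let $d\to\infty$ and then $\Theta'\to\infty$.

(c) By Lemma~\ref{l:special} and continuity, $e\to0$ along the flow after relabeling. So from some time on, $\ip{\nabla\epsilon_g}{e}\ge\kappa\|e\|^2$. Define $\Delta^d$ and $V$ from the state at that time. Then
\[
\dot V=-2\ip{\nabla\epsilon_g}{e-\Sigma^{1/2}\Delta^d}\le0\qquad\text{as long as }\ \|e\|^2\ge C_0\kappa^{-2}d^{-\beta}.
\]
By (\ref{e:good}), the flow is $(\Theta,d)$-good at some finite time $t_d$, with $\Theta$ independent of $d$.

The drift of (\ref{e:sgd}) is bounded and Lipschitz on $J_0+\cH$, and its noise has bounded second moment. By Gronwall's inequality, the iterate at step $\lfloor t_d/\eta\rfloor$ converges in $L^2$ to the flow at time $t_d$ as $\eta\to0$. Lemma~\ref{l:trap} gives $\limsup_{\eta\to0}\PP(\cS^c)\le C_{4\Theta}/d$. Let $d\to\infty$.

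(d) For plain SGD, let $\epsilon_n$ be the loss on example $n$. Put $\psi_n=\exp(-1/\epsilon_n)\in[0,1]$ and $\Psi=\sum_n\psi_n$. By the conditional Borel--Cantelli lemma, almost surely $\Psi<\infty$ if and only if $\sum\E[\psi_n\mid\cF_n]<\infty$.

For every labeling of the teacher, $\E[\psi_n\mid\cF_n]\le C\|e_n\|^p$. So $\Psi<\infty$ on $\cS$, by Lemmas~\ref{l:special} and~\ref{l:sum}. Conversely, since $\epsilon_n\le2M$, we have for every $s>0$
\[
\epsilon_g(n)\le s+2M\exp(1/s)\,\E[\psi_n\mid\cF_n].
\]
Hence $\{\Psi<\infty\}=\cS$ up to a null set.

Each attempt begins at a stopping time and uses fresh inputs. Given that attempt $j$ begins, it is never abandoned with probability $\PP(\Psi\le j)$, which tends to $\PP(\cS)>0$. So almost surely some attempt is the last. Given its index $j$ and the history before it, this attempt is plain SGD conditioned on $\{\Psi\le j\}\subset\cS$. Theorem~\ref{t:time}(b) applies to it, and a finite time shift does not affect the conclusion.
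\end{proof}

\section{Feature scaling}\label{a:feature}

\begin{proof}[Proof of Theorem~\ref{t:feature}]
\emph{Step 1: a common bound on the response.} We have
\[
\Pi_jv=\bar A^jv-\sum_{i<j}K_{j-1-i}\,\Xi_i(\Pi_iv),
\]
with orthogonal terms. Sum the mean squares as $v$ runs over the images under $D$ of the standard basis of $\cH$. By (\ref{e:gauss}) and (\ref{e:kernel}), uniformly in $\eta\le1$ and in the network,
\[
\gamma_j\le C[j]^{-1-r}+C\eta\sum_{i<j}\eta[j-1-i]^{-1-r}\gamma_i .
\]
Splitting at $i=j/2$ gives $\sum_{i<j}\eta[j-1-i]^{-1-r}[i]^{-1-r}\le C[j]^{-1-r}$. For small $\eta_0$, induction yields $\gamma_j\le C[j]^{-1-r}$. This is the bound assumed in Appendix~\ref{a:ms}.

\emph{Step 2: approximating $\cS$ at a finite time.} Let $n_d=\lceil d^{1+\beta}\rceil$. Let $E_d\in\cF_{n_d}$ be the event that, in the infinite network, $J_{n_d}-\pi B$ is $(\Theta,d)$-good for some $\pi$. We claim that for each $\varepsilon>0$ and all sufficiently large $\Theta$,
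\[
\limsup_{d\to\infty}\PP(\cS\,\triangle\,E_d)\le\varepsilon .
\]
Lemma~\ref{l:trap} gives $\PP(E_d\setminus\cS)\le C_\Theta/d$. For the other direction, consider one of the events (\ref{e:pieces}). Condition on $\cF_{n_0}$, shift time, and use the same $\tau$ as there. For $m=n_d-n_0$, Lemma~\ref{l:ms} and (\ref{e:drift}) give
\[
\E\|\tilde e_m\|^2\le C'd^{-\beta},\qquad\E V_{m\wedge\tau}\le C'd+C'\sum_{j<m}\big([j]^{-r}+[j]^{-r/2}d^{-\beta/2}\big)\le C''d .
\]
Here $C'$ and $C''$ depend on $J_{n_0}$ but not on $d$. Finitely many events (\ref{e:pieces}), restricted to bounded values of $C_0,C',C''$, cover $\cS$ up to probability $\varepsilon/2$. Markov's inequality and (\ref{e:good}) then prove the claim. Since $s_1>0$, we may also take $\Theta\ge\sup_nt\lambda_{N_l}$.

\emph{Step 3: transfer to the finite network.} Fix a large $d$ and let $n\to\infty$. By induction over the first $n_d$ steps and continuity of $h$, the finite and infinite students at step $n_d$ differ by a term that tends to zero in $\cH$ in probability. It suffices to prove the limit law along subsequences on which this convergence is almost sure.

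Condition on $\cF_{n_d}$ within $E_d$, relabel the teacher, and shift time by $n_d$. For large $n$, the finite network starts from a $(4\Theta,d)$-good state. Let $\tau$ be as in Lemma~\ref{l:trap}, so that $\PP(\tau\le n)\le C_{4\Theta}/d$. With $p=8/r$,
\[
\sum_{j<\tau}\|e_j\|^p\le\sum_{j\ge0}(d^{1+\beta}+\eta j)^{-2}.
\]
So (\ref{e:tau}) holds for large $d$, and Lemma~\ref{l:law} applies. It gives the stated limit for $\frac12t^r\ip{\tilde e_n}{H\tilde e_n}$. On $\{\tau>n\}$, this variable differs from the rescaled error by $O(t^r\|\tilde e_n\|^3)$, which tends to zero in probability.

The limit law therefore holds conditionally on $\cS$, up to events of probability at most $2\varepsilon+C_{4\Theta}/d$. Let $d\to\infty$ and then $\varepsilon\to0$. The statement for $M=1$ follows from Theorem~\ref{t:escape}(b).
\end{proof}

\end{document}
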